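# Optimal Poisoning Attacks on the PGM-index in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a PGM-index is governed by the number of segments in an optimal piecewise linear approximation (PLA) of its keys. Sato, Aumüller, and Matsui (2026) asked how far $\lambda$ poison keys, added to $n$ legitimate keys, can raise this number. They gave a heuristic certified to reach 52% of the optimum on their benchmarks. For attacks on a single line, they proved a structure theorem that leaves exponentially many candidates.

We solve all three of their poisoning problems exactly. For a single line, one run of consecutive poisons is always optimal. This reduces the number of candidates from $\binom{2n-3+\lambda}{\lambda}$ to $2(n+\lambda)$ and yields near-linear exact algorithms. For the whole PLA with error parameter $\varepsilon$, we compute an attack attaining the maximum segment count $\mathrm{OPT}$ in $\tilde O(\lambda(n+\lambda)(\varepsilon+1)^2)$ time. We also force at least $\lfloor(1-\delta)\mathrm{OPT}\rfloor$ segments on every instance in $\tilde O((n+\lambda)\delta^{-O(1)})$ time.

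## 1 Introduction

A learned index [3] predicts the rank of a key and corrects the prediction by local search. The PGM-index [2] makes its predictions with the fewest linear segments that keep every error within $\varepsilon$. Its size therefore depends on the data, and an adversary who inserts keys can inflate it.

Sato, Aumüller, and Matsui [1] formalized this threat as three problems: maximizing the error of one line (**P1**), minimizing the number of legitimate keys that one segment covers (**P2**), and maximizing the number of segments (**P3**). Their structure theorem [1, Theorem 1] says that P1 has an optimal solution in which every block of poisons touches a legitimate key. It does not limit the number of blocks, so the resulting exact algorithms are exponential. For P3, their final objective, they give no exact algorithm and no approximation guarantee that holds for all inputs.

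We work with witnesses for the error instead of fitted lines. A large error is always witnessed by three keys, and a large segment count by a chain of such triples. The effect of a poison on a fixed triple is explicit. The main obstacle is that two triples may share a poison whose position must be chosen from an exponentially large range. We show that the feasible positions always have a short description.

**Contributions.**

- For **P1**, we prove that one run of poisons is optimal, and find it in near-linear time (Section 3).
- For **P2**, we obtain a near-linear exact algorithm (Section 4).
- For **P3**, we give an exact polynomial-time algorithm, which is our main result (Section 5.2).
- For **P3**, we also give a near-linear approximation scheme and a matching upper bound (Sections 5.3 and 5.4).

| | Sato et al. [1] | This paper |
|---|---|---|
| P1, candidates | $\binom{2n-3+\lambda}{\lambda}$ | $2(n+\lambda)$ |
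| P1 and P2, exact | exponential time | $\tilde O(n+\lambda)$ |
| P3, exact | none given | $\tilde O(\lambda(n+\lambda)\min\{\lambda,\varepsilon+1\}^2)$ |
| P3, fast attack | 52% of OPT on tested inputs | $\lfloor(1-\delta)\mathrm{OPT}\rfloor$ on all inputs |

## 2 Preliminaries

### 2.1 PLA and Threat Model

For a set of integers $\mathcal X=\{x_1<x_2<\cdots\}$, let
$$E(\mathcal X)=\min_{\alpha,\alpha'}\max_i|\alpha x_i+\alpha'-i|.$$
A PLA splits $\mathcal X$ into contiguous segments, each with $E\le\varepsilon$. The least number of segments is $m_{\rm opt}(\mathcal X,\varepsilon)$. The greedy PLA, which makes each segment as long as possible, attains it in linear time [2, 4]. We write $\Delta=2\varepsilon$.

The threat model is that of [1]. The attacker knows the rational $\varepsilon\ge0$ and the sorted legitimate keys $\mathcal K=\{k_1<\dots<k_n\}$. All intervals below consist of integers. A *hole* is an element of $[k_1,k_n]\setminus\mathcal K$. An *attack* is a set $\mathcal P$ of at most $\lambda$ holes, called *poisons*.

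Let $U=k_n-k_1+1$ and assume $1\le\lambda\le U$. Running times count arithmetic operations, and $\tilde O$ hides factors polynomial in $\log U$. All numbers used have bit length linear in $\log U$ and the bit lengths of the parameters.

Put $\phi(x)=|\mathcal K\cap(-\infty,x]|$. For $x<y$, put
$$\rho(x,y)=|\mathcal K\cap(x,y)|+1=\phi(y-1)+1-\phi(x),$$
and let $h(x,y)=y-x-\rho(x,y)$ be the number of holes in $(x,y)$. Binary search evaluates these functions and locates the $q$-th hole before or after any position.

### 2.2 Violating Triples

For keys $a<b<c$ of $\mathcal X$, let $u=|\mathcal X\cap(a,b]|$ and $v=|\mathcal X\cap(b,c]|$. In the key-rank plot, the height of $b$ above the chord from $a$ to $c$ is
$$D=u-(u+v)\frac{b-a}{c-a}.\tag{1}$$
This expression strictly increases in each of $u,a,c$ and strictly decreases in $v$ and $b$. It does not depend on keys outside the *span* $[a,c]$. Reflecting the key axis changes its sign. Rearranging gives
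$$D>\Delta\iff\frac{u-\Delta}{b-a}>\frac{v+\Delta}{c-b}.\tag{2}$$

A triple is *violating* if $|D|>\Delta$. A *chain* is a sequence of violating triples $(a_i,b_i,c_i)$ with $c_i\le a_{i+1}$. The next lemma combines two classical facts: three-point alternation, and the duality between packing and stabbing intervals.

**Lemma 1.** *Let $\mathcal X$ be nonempty.*

*(a) $2E(\mathcal X)$ is the largest $|D|$ over all triples, or $0$ if there is no triple.*

*(b) $m_{\rm opt}(\mathcal X,\varepsilon)-1$ is the length of a longest chain.*

*Proof.* (a) The pairs $(\alpha,\alpha')$ that fit one key within a given error form a convex set. By Helly's theorem, $E(\mathcal X)$ is the largest optimal error on three keys, taken with their ranks in $\mathcal X$. For any line, $D$ is the residual at $b$ minus a convex combination of the residuals at $a$ and $c$. So some residual has absolute value at least $|D|/2$. The chord raised by $D/2$ attains this.

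(b) No segment contains both $a_i$ and $c_i$, so a chain of length $j$ forces $j+1$ segments. Conversely, let $z_0<\dots<z_j$ be the first keys of the greedy segments. By (a), each $\mathcal X\cap[z_{i-1},z_i]$ contains a violating triple. ∎

### 2.3 Range Queries

We use a standard tool [5]. A list of $N$ planar points can be preprocessed in $O(N\log^2N)$ time to answer two kinds of queries on any contiguous sublist in $O(\log^2N)$ time:

- A *slope query* returns the largest or smallest slope to a query point lying strictly left or strictly right of the sublist.
- A *linear query* returns the maximum or minimum of a linear function. Applied to coefficient pairs, it evaluates the upper or lower envelope of a sublist of lines.

One stores convex hulls in a balanced tree and performs binary search on $O(\log N)$ of them.

## 3 Maximum-Error Maximization

### 3.1 Problem Setting

**Definition 1 (P1 [1]).** Find an attack $\mathcal P$ maximizing $E(\mathcal K\cup\mathcal P)$.

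If poisons may duplicate keys, it is optimal to stack them all on one legitimate key [1, Theorem 2]. Without duplicates, consecutive poisons were certified optimal in 8,994 of the 9,000 experiments of [1], with no proof for general inputs.

### 3.2 The Structure of Optimal Attacks

**Theorem 1.** *P1 has an optimal solution of one of the following forms:*

- *the $\lambda$ holes immediately before, or immediately after, some legitimate key;*
- *the first $q$ or the last $q$ holes of $[k_1,k_n]$, for some $0\le q\le\lambda$.*

There are at most $2(n+\lambda)$ such sets, and each has the adjacency property of [1, Theorem 1]. Runs shorter than $\lambda$ are needed. For $\mathcal K=\{1,5\}$ and $\lambda=3$, the full budget gives error $0$, while $\mathcal P=\{2\}$ gives $1/4$.

We derive the theorem from a lemma about arbitrary intervals, which we reuse for P3.

**Lemma 2.** *Let $I=[L,R]\subseteq[k_1,k_n]$. Maximize $D$ over all sets $\mathcal P$ of at most $B$ holes of $I$ and all triples $(a,b,c)$ of $(\mathcal K\cap I)\cup\mathcal P$. If the maximum is positive, some maximizer has $c\in\mathcal K\cup\{R\}$ and one of the forms below. Here $\mathcal P'=\mathcal P\setminus\{c\}$, and $B'=B-1$ if $c$ is a hole, while $B'=B$ otherwise.*

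1. *$a,b\in\mathcal K$, $h(a,b)\ge B'$, and $\mathcal P'$ consists of the last $B'$ holes before $b$.*
2. *$b\in\mathcal K$, $a-1$ is the $(B'+1)$-th hole before $b$, and $\mathcal P'=[a,b]\setminus\mathcal K$.*
3. *$a=L$ and $\mathcal P'=[a,b]\setminus\mathcal K$, with $|\mathcal P'|\le B'$.*

*Proof.* Take a maximizer and delete all poisons outside $[a,c]$. No poison lies in $(b,c)$, since deleting it would lower $v$.

Suppose $c$ is a poison and $c<R$. Move it to $c+1$, or delete it if $c+1\in\mathcal K$. The triple $(a,b,c+1)$ has the same $u,v$ and a larger $D$, a contradiction. Hence $c\in\mathcal K\cup\{R\}$ and $\mathcal P'\subseteq[a,b]$.

*Case 1: some hole $y\in(a,b)$ is unused.* If $a$ were a poison, moving it to $y$ would keep $u,v$ and move the first key of $[a,b]$ to the right. If $b$ were a poison, moving it to $y$ would keep $u,v$ and move the last key of $[a,b]$ to the left. Both moves increase $D$, so $a,b\in\mathcal K$. Adding $y$ would increase $u$, so $|\mathcal P'|=B'$. The positions of these poisons inside $(a,b)$ do not affect $D$, and we obtain form 1.

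*Case 2: every integer of $[a,b]$ is a key.* Then $u=b-a$, and (1) becomes
$$D=\frac{uH}{c-a},\qquad H=h(b,c)>0.$$
If $a=L$, we have form 3. So let $a>L$.

If $b$ were a poison, we could fill $[a-1,b-1]$ instead at no extra cost. The triple $(a-1,b-1,c)$ would have height $u(H+1)/(c-a+1)>D$. Hence $b\in\mathcal K$.

If $[a-1,b]$ had at most $B'$ holes, filling it would give $(a-1,b,c)$ the height $(u+1)H/(c-a+1)>D$. Hence $[a,b]$ has exactly $B'$ holes and $a-1$ is a hole. This is form 2. ∎

*Proof of Theorem 1.* If the optimum is $0$, the empty attack is optimal. Otherwise, by Lemma 1(a) and reflection, we may apply Lemma 2 with $I=[k_1,k_n]$ and $B=\lambda$. Here $c\in\mathcal K$, so $B'=\lambda$. Forms 1 and 2 give the first kind of set, and form 3 gives the second. ∎

### 3.3 A Near-Linear Exact Method

**Theorem 2.** *P1 can be solved exactly in $\tilde O(n+\lambda)$ time.*

We first solve the decision version.

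**Lemma 3.** *Given $I$, $B$, and any threshold $\Delta\ge0$, we can decide in $\tilde O(|\mathcal K\cap I|+B+1)$ time whether at most $B$ poisons in $I$ create a triple in $I$ with $|D|>\Delta$. If they do, we can find them in the same time.*

*Proof.* By reflection, it suffices to look for $D>\Delta$ among the forms of Lemma 2. Treat the cases $c\in\mathcal K$ and $c=R\notin\mathcal K$ separately, which fixes $B'$. The key $b$ is legitimate or, in form 3, is one of the first $|\mathcal K\cap I|+B$ integers of $I$.

For each such $b$, the two sides of (2) can be optimized independently. We have $v=\rho(b,c)$, so minimizing over legitimate $c$ is one slope query on the points $(k_i,i)$ with $k_i\in I$. In form 1, $u=\rho(a,b)+B'$ and the admissible $a$ form a prefix of $\mathcal K\cap I$, so one more slope query suffices. In forms 2 and 3, $a$ is determined and $u=b-a$. ∎

*Proof of Theorem 2.* If Lemma 3 finds no triple at threshold $0$, every attack is optimal. Otherwise, bisect on the threshold in $[0,U]$. Every value of $|D|$ is a fraction with denominator less than $U$, so distinct values differ by more than $U^{-2}$. After $O(\log U)$ steps, the last attack found is optimal. ∎

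## 4 Covered-Legitimate-Keys Minimization

### 4.1 Problem Setting

**Definition 2 (P2 [1]).** Find an attack $\mathcal P$ minimizing the number of legitimate keys in the first greedy segment of $\mathcal K\cup\mathcal P$. Denote the minimum by $C^*$.

### 4.2 A Near-Linear Exact Method

**Theorem 3.** *P2 can be solved exactly in $\tilde O(C^*+\lambda)$ time.*

*Proof.* We use the reduction to prefixes from [1, Theorem 4]. The first segment misses $k_i$ exactly when $[k_1,k_i]$ contains a violating triple. So $C^*+1$ is the least $i$ for which Lemma 3 succeeds with $I=[k_1,k_i]$ and $B=\lambda$. If there is no such $i$, then $C^*=n$. Success is monotone in $i$, so doubling and binary search find the answer using prefixes of length $O(C^*)$. ∎

## 5 Poisoning to Maximize $m_{\rm opt}$

### 5.1 Problem Setting

**Definition 3 (P3 [1]).** Find an attack $\mathcal P$ maximizing $m_{\rm opt}(\mathcal K\cup\mathcal P,\varepsilon)$. Denote the maximum by $\mathrm{OPT}$.

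By Lemma 1(b), the task is to create a longest chain.

**Difficulty of the Problem.** One poison can end a triple and begin the next. The two triples may pull it in opposite directions, so the structure found for P1 does not carry over.

**Illustrative Example.** We adapt the construction of [1, Theorem 6]. Let $\mathcal K=\{1,2,3,4,24,25,26,27\}$ and $\varepsilon=\lambda=1$. Since $-v<D<u$, a violating triple spans at least five keys. A chain of length two must therefore share the poison $p$. Its first triple needs $3-12/(p-1)>2$, that is, $p\ge14$. By symmetry, its second needs $p\le14$. The unique optimal poison is $14$, at distance ten from $\mathcal K$.

### 5.2 An Exact Attack

**Theorem 4.** *P3 can be solved exactly in $\tilde O\big(\lambda(n+\lambda)\min\{\lambda,\varepsilon+1\}^2\big)$ time.*

*More generally, let $I\subseteq[k_1,k_n]$ be an interval and $B\ge1$. The longest chain in $I$ attainable with at most $B$ poisons, together with those poisons, can be found in $\tilde O\big(B(|\mathcal K\cap I|+B)\min\{B,\varepsilon+1\}^2\big)$ time.*

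Fix $I=[L,R]$ and $B$. Put $q_0=\lfloor4\Delta\rfloor+3$ and $Q=\min\{B,2q_0\}$. The proof uses three lemmas, proved in Appendix A. The first bounds the cost of one triple.

**Lemma 4.** *If a violating triple $(s,b,z)$ has more than $2q_0$ poisons in $(s,z)$, they can be replaced by at most $q_0$ poisons in $(s,z)$ so that $[s,z]$ still contains a violating triple.*

Next we describe the triples with prescribed ends. Write $s\xrightarrow{q}z$ if some $b\in(s,z)$ satisfies one of the following conditions:

- **(T1)** $b\in\mathcal K$, $h(s,b)\ge q$, and $\dfrac{\rho(s,b)+q-\Delta}{b-s}>\dfrac{\rho(b,z)+\Delta}{z-b}$.
- **(T2)** $q\ge1$, $b$ is the $q$-th hole after $s$, and $1-\dfrac{\Delta}{b-s}>\dfrac{\rho(b,z)+\Delta}{z-b}$.
- **(T3)** $b\in\mathcal K$, $h(b,z)\ge q$, and $\dfrac{\rho(s,b)+\Delta}{b-s}<\dfrac{\rho(b,z)+q-\Delta}{z-b}$.
- **(T4)** $q\ge1$, $b$ is the $q$-th hole before $z$, and $\dfrac{\rho(s,b)+\Delta}{b-s}<1-\dfrac{\Delta}{z-b}$.

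**Lemma 5.** *Let $s<z$ be keys, each legitimate or poison. If $s\xrightarrow{q}z$, then some $q$ poisons in $(s,z)$ create a violating triple with ends $s,z$. Conversely, if $t$ poisons in $(s,z)$ create such a triple, then $s\xrightarrow{q}z$ for some $q\le t$.*

For $A\subseteq I$, define
$$T_q(A)=\{z\in I: s\xrightarrow{q}z\text{ for some }s\in A\}.$$
To represent these sets, we divide $I$ into *cells*. Each legitimate key is a cell. In each maximal run of holes of $I$, the first $Q$ holes are singleton cells and the remaining holes form one cell. An interval $W$ thus meets $O((|\mathcal K\cap W|+1)Q)$ cells.

A set is *tame* if it meets every cell in the union of a prefix and a suffix of that cell. Unions of tame sets are tame, and a tame set is stored with two numbers per cell.

**Lemma 6.** *Let $0\le q\le Q$ and let $A$ be tame. Then $T_q(A)$ is tame. If $W\subseteq I$ is an interval and no element of $A$ lies left of $W$, then $T_q(A)\cap W$ can be computed from $A\cap W$ in $\tilde O((|\mathcal K\cap W|+1)Q)$ time.*

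*Proof of Theorem 4.* We define the states, derive a recurrence, and bound the total work.

**1. States.** Let $A_{j,t}$ be the set of $z\in I$ with the following property: for some set $\mathcal P$ of at most $t$ holes of $[L,z]$, the set $(\mathcal K\cap[L,z])\cup\mathcal P$ contains $z$ and has a chain of length $j$. We call $\mathcal P$ a *witness*. We seek the largest $j\le|\mathcal K\cap I|+B$ with $A_{j,B}\ne\emptyset$.

These sets grow with $t$, shrink with $j$, and are empty for $t<0$. We have $A_{0,t}=I$ for $t\ge1$. By Lemma 1(b), $A_{j,0}$ consists of the keys of $\mathcal K\cap I$ beyond its first $j$ greedy segments.

Let $f_{j,t}=\min A_{j,t}$, with $\min\emptyset=\infty$. For $j,t\ge1$, define the window
$$W_{j,t}=I\cap[f_{j-1,t},\,f_{j,t-1}).$$
The set $A_{j,t}$ has no element below $f_{j-1,t}$. It contains every $z\in I$ with $z\ge f_{j,t-1}$, because one spare poison pays for $z$. So we only compute and store it inside $W=W_{j,t}$.

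**2. Recurrence.** Put
$$G=W\cap\bigcup_{q=0}^{Q}\Big[\big(T_q(A_{j-1,t-q})\cap\mathcal K\big)\cup T_q(A_{j-1,t-q-1})\Big].$$
We claim that
$$A_{j,t}\cap W=G\cup\{k\in\mathcal K\cap W:k\ge\min G\}.\tag{3}$$

For "$\supseteq$", let $z\in G$ be reached from $s$. Extend a witness for $s$ by the $q$ poisons of Lemma 5, and by $z$ if it is a hole. The result is a witness for $z$ and for every later legitimate key.

For "$\subseteq$", take a smallest witness for $z\in A_{j,t}\cap W$. Let $(s,b,c)$ be the last triple of its chain. By Lemma 4, at most $Q$ poisons lie in $(s,c)$. By Lemma 5, $s\xrightarrow{q}c$ for some $q$ no larger than their number. The poisons up to $s$ show that $s\in A_{j-1,t-q}$, and that $s\in A_{j-1,t-q-1}$ if $c$ is a hole. Since $f_{j-1,t}\le s<c\le z$, we get $c\in G$.

If $z=c$ or $z\in\mathcal K$, we are done. Otherwise $z$ is a poison beyond $c$. Removing it shows $c\in A_{j,t-1}$, contradicting $z<f_{j,t-1}$. This proves (3).

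By Lemma 6 and induction, $A_{j,t}$ is a union of tame sets, legitimate keys, and a suffix of $I$. So it is tame. None of the sets $A_{j-1,t'}$ with $t'\le t$ has an element left of $W$. Lemma 6 therefore evaluates (3) in $\tilde O((|\mathcal K\cap W|+1)Q^2)$ time.

**3. Total work.** Fix $k\in\mathcal K\cap I$. Let $\beta_t$ be the length of the longest chain attainable in $[L,k]$ with at most $t$ poisons. Then $k\in W_{j,t}$ exactly when $\beta_{t-1}<j\le\beta_t+1$. So the number of windows containing $k$ is at most
$$\sum_{t=1}^B(\beta_t-\beta_{t-1}+1)=B+\beta_B-\beta_0.$$
A poison lies in at most two spans of a chain, and a triple whose span has no poison is violating already in $\mathcal K$. Hence $\beta_B\le\beta_0+2B$, and $k$ lies in at most $3B$ windows.

There are $O(B(|\mathcal K\cap I|+B))$ states, so the total time is $\tilde O(B(|\mathcal K\cap I|+B)Q^2)$. Tracing the recurrence backwards visits each state at most once and yields the poisons. ∎

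### 5.3 A Near-Linear Approximation Scheme

**Theorem 5.** *For every $\delta\in(0,1)$, an attack forcing at least*
$$1+\lfloor(1-\delta)(\mathrm{OPT}-1)\rfloor\ \ge\ \lfloor(1-\delta)\mathrm{OPT}\rfloor$$
*segments can be computed deterministically in $\tilde O((n+\lambda)\delta^{-O(1)})$ time. This time bound does not depend on $\varepsilon$.*

We assemble the chain from independent pieces. For $J\ge1$, let $w_J(I)$ be the least number of poisons in $I$ that create a chain of length $J$ in $I$, or $\infty$ if this is impossible. Enlarging $I$ cannot increase $w_J$. A *test* decides whether $w_J(I)\le B$ and, if so, returns the poisons.

A *packing* is a sequence of intervals $[l_i,r_i]\subseteq[k_1,k_n]$ with $l_i<r_i\le l_{i+1}$. Its *cost* is $\sum_iw_J([l_i,r_i])$. Poisons chosen for one interval never lie in the interior of another. So the poisons for a packing of $N$ intervals together create a chain of length $JN$.

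**Lemma 7.** *Given $J$, integers $g\ge10$ and $N\ge1$, and $\Lambda>0$, there is an algorithm with the following properties.*

- *It makes $\tilde O(g^{O(1)}N)$ tests, each with $B\le2g^2\Lambda/N$. The tested intervals contain $\tilde O(g^{O(1)}(n+N))$ legitimate keys in total. Its remaining work obeys the latter bound.*
- *If some packing of $N$ intervals has cost at most $\Lambda$, it returns a packing of at least $(1-2/g)N$ intervals, with poison sets of total size at most $(1+4/g)\Lambda$.*

The proof, in Appendix A.4, splices together two solutions of a Lagrangian relaxation.

*Proof of Theorem 5.* Let $g=\lceil10/\delta\rceil$. If $\lambda<g^3$, apply Theorem 4. Otherwise, for each guess $N=\lceil(1+1/g)^i\rceil\le n+\lambda$ with $i\ge0$, run Lemma 7 in up to two ways:

- **(A)** Use $J=1$ and $\Lambda=(1+1/g)\lambda$, and answer tests by Lemma 3.
- **(B)** If $N\ge\lambda/(4g^2)$, also use $J=g$ and $\Lambda=\lambda$. Answer tests by Theorem 4, or by the greedy PLA if the budget is zero.

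From each packing, keep as many of the cheapest intervals as the budget $\lambda$ allows. Return the best attack found, or the empty attack if there is none.

In (A), the test budgets sum to $\tilde O(g^{O(1)}\lambda)$. In (B), each is at most $8g^4$. There are $O(g\log(n+\lambda))$ guesses, so the time bound holds.

For the guarantee, fix an optimal attack and a chain of length $M=\mathrm{OPT}-1\le n+\lambda$. We may assume $M\ge1$.

*Case 1: $\lambda\ge gM$.* The spans of the triples form a packing. For $J=1$, its cost is at most $\lambda+M\le(1+1/g)\lambda$, because only shared ends are counted twice. Some guess satisfies $M/(1+1/g)\le N\le M$. For this guess, (A) returns at least $(1-3/g)M$ intervals using at most $(1+6/g)\lambda$ poisons. At least $\lfloor(1-9/g)M\rfloor$ of them fit the budget.

*Case 2: $\lambda<gM$.* Since $\lambda\ge g^3$, we have $M>g^2$. Discard every $(g+1)$-th triple. This leaves $N_0=\lfloor M/(g+1)\rfloor\ge M/(2g)$ groups of $g$ triples, lying in pairwise disjoint intervals. For $J=g$, these form a packing of cost at most $\lambda$.

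Some guess satisfies $N_0/(1+1/g)\le N\le N_0$. Then $N\ge M/(4g)>\lambda/(4g^2)$, so (B) is run. At least $(1-7/g)N_0-1$ of its intervals fit the budget. They give a chain of length at least
$$(1-7/g)\,gN_0-g\ \ge\ (1-8/g)M-2g\ \ge\ (1-10/g)M.$$

In both cases, Lemma 1(b) completes the proof. ∎

### 5.4 Instance-Dependent Upper Bound on $m_{\rm opt}$

Theorem 4 gives a defender the exact worst-case segment count. Theorem 5 immediately gives a nearly exact bound in near-linear time.

**Corollary 1.** *Suppose the attack of Theorem 5 forces $m$ segments. Then every attack forces fewer than $1+m/(1-\delta)$ segments.*

This holds on every input. For comparison, [1] reports a gap of up to $1.92\times$ between its attack and its upper bound on the evaluated instances.

## 6 Related Work

### 6.1 Attacks on Learned Indexes

Kornaropoulos, Ren, and Tamassia [7] introduced poisoning of learned indexes under the mean squared error. Sato, Aumüller, and Matsui [8] proved structure theorems and upper bounds for that loss. Attacks on ALEX appear in [9, 10]. Chen and Zhang [11] determine asymptotic segment counts for random keys, without an adversary.

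The closest work is [1], which is, to our knowledge, the only earlier study of P1–P3. The problems, the idea of consecutive poisons, and the reduction from P2 to P1 come from it. That paper also names dynamic programming as a possible way to narrow its gap for P3.

### 6.2 Budgeted Optimization

The upper bound in [1] applies Lagrangian relaxation to a version of P3 with fixed slopes. Patching two Lagrangian solutions is an established technique; see Berger et al. [6]. Lemma 7 adapts it to implicitly given intervals in near-linear time. Discarding every $(g+1)$-th triple follows the idea of the shifting technique of Hochbaum and Maass [12].

## 7 Discussion

**Practical efficiency.** We have not implemented these algorithms. Theorem 4 takes quadratic time when $\lambda=\Theta(n)$ and $\varepsilon$ is fixed, and the exponent of $1/\delta$ in Theorem 5 is large. We do not claim to outrun the heuristic of [1] on its benchmarks.

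**Open questions.** We do not know whether P3 has an exact near-linear algorithm. Our bounds are polynomial in $\lambda$, the number of poisons that may have to be listed. Whether the value $\mathrm{OPT}$ alone can be computed in time polynomial in $n$ and $\log U$ also remains open.

## 8 Conclusion

One run of poisons is optimal against a single maximum-error line, and it can be found in near-linear time. Against a whole PLA, an optimal attack can be found in polynomial time and approximated to any fixed accuracy in near-linear time. The worst-case segment count of a PGM-index under $\lambda$ insertions is therefore efficiently computable.

## Appendix A: Proofs

### A.1 Proof of Lemma 4

Let $\mathcal X_0=\{s,z\}\cup(\mathcal K\cap(s,z))$. If $\mathcal X_0$ has a violating triple, no poison is needed in $(s,z)$. Assume it has none.

By reflection, we may assume that at least $q_0$ holes lie in $(s,(s+z)/2]$. Fill the first $q_0$ of them, and let $b$ be the last one filled. Let $y$ be the first key of $\mathcal X_0$ after $b$, and let $r$ be its rank in $\mathcal X_0$.

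The chord $\chi$ of $\mathcal X_0$ from $s$ to $z$ is increasing, and $\mathcal X_0$ has no violating triple. Hence $\chi(b)\le\chi(y)\le r+\Delta$. After the insertion, $b$ has rank $r-1+q_0$, and the chord at $b$ has risen by at most $q_0/2$. So the triple $(s,b,z)$ has
$$D\ge q_0/2-1-\Delta>\Delta.\qquad∎$$

### A.2 Proof of Lemma 5

Under (T1), fill any $q$ holes of $(s,b)$. Under (T2), fill all $q$ holes of $(s,b]$. In both cases (2) gives $D>\Delta$. Conditions (T3) and (T4) are their reflections.

Conversely, let $(s,b,z)$ be violating, and assume $D>\Delta$ by reflection. Delete the poisons in $(b,z)$, which does not decrease $D$. While $b$ is a poison and $(s,b)$ has an unused hole, move $b$ into that hole, and rename as $b$ the last key before its old position. This keeps $u,v$ and decreases $b$, so it increases $D$.

The process ends with $q\le t$ poisons in $(s,z)$, all lying in $(s,b]$. If $b\in\mathcal K$, then (T1) holds. Otherwise $(s,b]$ is completely filled, and (T2) holds. ∎

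### A.3 Proof of Lemma 6

**1. Tameness.** Let $z$ and $z+1$ lie in one cell. Then $z-Q,\dots,z+1$ are all holes.

- If (T1) or (T2) holds for $(s,b,z)$, it holds for $(s,b,z+1)$, since $\rho(b,z+1)=\rho(b,z)$.
- If (T4) holds for $(s,b,z)$, then $b=z-q$. It also holds for $(s,b+1,z+1)$, since $\rho(s,b+1)=\rho(s,b)$.
- If (T3) holds for $(s,b,z+1)$, it holds for $(s,b,z)$. Indeed, $b<z$ and $h(b,z)\ge Q\ge q$, while the numerator on the right is positive and unchanged.

So in each cell, (T1), (T2), and (T4) contribute suffixes, and (T3) contributes a prefix. Thus $T_q(A)$ is tame.

Binary search finds these prefixes and suffixes in $W$, provided we can test a given $z$ in $\tilde O(1)$ time for each of "(T1) or (T2)", (T3), and (T4). The remaining steps construct these tests.

**2. Optimizing over $s$.** The set $A\cap W$ consists of at most two intervals per cell, which we call *pieces*. Given $y<b$ and a constant $\kappa$, a *left query* asks for the maximum or minimum of
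$$\frac{\rho(s,b)+\kappa}{b-s}\qquad\text{over }s\in A,\ s\le y.$$
This ratio is the slope from $(s,\phi(s))$ to $(b,\phi(b-1)+1+\kappa)$. On a piece, $\phi$ is constant, so the ratio is monotone in $s$. Its extremes are therefore attained at ends of pieces, or at $y$ if $y\in A$. One slope query on the ends of the pieces, and one check of $y$, answer a left query.

**3. Testing (T1) or (T2).** Suppose (T2) holds for $(s,b,z)$ and $s$ is not the left end of its piece. Then $s-1\in A$, and both $s$ and $b$ are holes. So $(s-1,b-1]$ also contains exactly $q$ holes, and $\rho(b-1,z)=\rho(b,z)$.

Consequently, $(s-1,b-1,z)$ satisfies (T2) if $b-1$ is a hole, and (T1) otherwise. In both cases the left side is unchanged and the right side decreases. By repeating this shift, we may restrict (T2) to left ends of pieces.

We now list pairs $(b,\sigma)$:

- For each $b\in\mathcal K\cap W$, let $\sigma$ be the largest left side of (T1). The admissible $s$ form a prefix of $A$, so this is one left query. Omit $b$ if no $s$ is admissible.
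- If $q\ge1$, then for each left end $s$ of a piece, take the $b$ of (T2), if it exists, and $\sigma=1-\Delta/(b-s)$.

A position $z\in W$ passes the test exactly when
$$\max_{(b,\sigma):\,b<z}\big[\sigma(z-b)+\phi(b)-\Delta\big]>\phi(z-1)+1.$$
With the pairs sorted by $b$, this is one linear query.

**4. Testing (T3) and (T4).** For each $b\in\mathcal K\cap W$ with $b>\min A$, a left query gives the smallest left side $\tau_b$ of (T3). Then $z$ satisfies (T3) exactly when
$$\min_b\big[\tau_b(z-b)+\phi(b)+\Delta-q\big]<\phi(z-1)+1,$$
where $b$ ranges over the prefix with $b<z$ and $h(b,z)\ge q$. This is one linear query. In (T4), $z$ determines $b$, so one left query decides the condition.

All lists have length $O((|\mathcal K\cap W|+1)Q)$, and each cell needs $O(\log U)$ tests. This gives the time bound. The queries also return $s$ and $b$, as needed for tracing back. ∎

### A.4 Proof of Lemma 7

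**1. Rounding.** Let $\eta=\Lambda/(gN)$. In this proof, each interval $I$ of a packing carries an integer *charge* $\gamma\ge0$ with $w_J(I)\le\gamma\eta$. Let $\Gamma(S)$ be the total charge of a packing $S$. The promised packing has $N$ intervals and admits total charge at most $\Gamma_0=(g+1)N$. It suffices to find at least $(1-2/g)N$ intervals of total charge at most $(g+4)N$.

Let $F(s,\gamma)$ be the least $z\le k_n$ with $w_J([s,z])\le\gamma\eta$, or $\infty$ if there is none. It is nondecreasing in $s$.

**2. Small $N$.** Suppose $N<g^2$. Let $e(i,t)$ be the least right end of a packing with $i$ intervals and charge at most $t$. Then $e(0,t)=k_1$ and
$$e(i,t)=\min_{0\le\gamma\le t}F\big(e(i-1,t-\gamma),\gamma\big).$$
Computing $e(N,\Gamma_0)$ takes $g^{O(1)}$ binary searches. Their tests have $B\le\Gamma_0\eta\le2g^2\Lambda/N$. This settles the case, so assume $N\ge g^2$ from now on.

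**3. Lagrangian solutions.** For each price $p\in\{0,\dots,g^2\}$, define the *profit*
$$\Phi_p(S)=p|S|-\Gamma(S).$$
Let $y_\ell$ be the least right end of a packing with profit at least $\ell$, and put $y_\ell=k_1$ for $\ell\le0$. Intervals with charge at least $p$ can be dropped. So for $\ell\ge1$,
$$y_\ell=\min_{0\le\gamma<p}F(y_{\ell-p+\gamma},\gamma).\tag{4}$$
Let $\ell^*\le pN$ be the largest level with $y_{\ell^*}<\infty$. Let $S_p$ be the packing obtained by tracing (4) back from $\ell^*$. In particular, $S_0$ is empty. These packings have two properties.

*Property 1. If $|S_p|<N$, then $S_p$ maximizes $\Phi_p$.* This is clear for $p=0$. Otherwise $\ell^*\le\Phi_p(S_p)<pN$. So $y_{\ell^*+1}=\infty$, and no packing has profit above $\ell^*$.

*Property 2. Let $S'$ be a nonempty prefix of $S_p$ ending at $x$, and let $Z$ be any packing in $[k_1,x]$. Then $\Phi_p(S')\ge\Phi_p(Z)-p$.* Indeed, $x=y_\ell$ for some $\ell\ge1$ with $\Phi_p(S')\ge\ell$. Without its last interval, $Z$ is empty or ends before $x$, so it has profit less than $\ell$. The last interval contributes at most $p$.

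**4. Splicing.** First suppose $|S_p|<N$ for $p=g^2$. Property 1 gives
$$p|S_p|-\Gamma(S_p)\ge pN-\Gamma_0.$$
Hence $\Gamma(S_p)\le\Gamma_0$ and $|S_p|\ge N-\Gamma_0/g^2\ge(1-2/g)N$. We return $S_p$.

Otherwise, some $p<g^2$ satisfies $|S_p|<N\le|S_{p+1}|$. Let $Y_i$ consist of the first $i$ intervals of $S_{p+1}$, followed by the intervals of $S_p$ that start at or after their right end. Put $Y_0=S_p$. Then $|Y_{i+1}|\le|Y_i|+1$ and $|Y_N|\ge N$. So some $Y=Y_i$ with $1\le i\le N$ has exactly $N$ intervals.

Let $S'$ be the prefix of $S_{p+1}$ used in $Y$, and let $x$ be its right end. Let $Z$ consist of the intervals of $S_p$ inside $[k_1,x]$. By Property 2 at price $p+1$,
$$\Phi_p(S')=\Phi_{p+1}(S')-i\ \ge\ \Phi_{p+1}(Z)-(p+1)-N\ \ge\ \Phi_p(Z)-(p+1)-N.$$
At most one interval of $S_p$ has $x$ in its interior, and it contributes at most $p$ to the profit. Together with Property 1, this gives
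$$pN-\Gamma(Y)=\Phi_p(Y)\ \ge\ \Phi_p(S_p)-(2p+1)-N\ \ge\ pN-\Gamma_0-(2p+1)-N.$$
Since $2p+1\le2g^2\le2N$, we obtain $\Gamma(Y)\le(g+4)N$. We return $Y$.

**5. Counting tests.** Fix $p$. For a given $z$, we decide whether $y_\ell\le z$ with $p$ tests, one for each term of (4). Each has $B\le g^2\eta=g\Lambda/N$.

To find $y_\ell\ge y_{\ell-1}$, try as $z$ the first, second, fourth, eighth, … legitimate key after $y_{\ell-1}$, ending with $k_n$. At the first success, finish by binary search over the integers. If $k_n$ fails, then $y_\ell=\infty$, and we stop for this price.

Level $\ell$ thus takes $O(p\log U)$ tests, each on $O(1+|\mathcal K\cap(y_{\ell-p},y_\ell)|)$ legitimate keys. The sequence $(y_\ell)$ is nondecreasing, so each key lies in $(y_{\ell-p},y_\ell)$ for at most $p$ levels. Summing over at most $pN$ levels and $g^2+1$ prices gives the stated bounds. ∎
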